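# A lower bound for the longest path problem in meshes with a constant number of faulty segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A longest path between two vertices of a mesh can be built in constant parallel time by processors that never communicate. We show that this fails once a certain large but constant number of straight segments, of three fixed slopes, may be deleted from an $n\times n$ mesh. No deterministic algorithm without communication then runs in time $O(n^{1/2-\varepsilon})$, for any $\varepsilon>0$. This bound needs no complexity assumption. With binary input the decision problem is NEXP-complete, and the length of a longest path can be computed in time polynomial in $n$ if and only if E = NE. Corresponding results hold without faults, for the integer points of a convex polytope with boundedly many vertices in a large fixed dimension.

*Keywords:* grid graph, longest path, faulty meshes, lower bounds, parallel algorithms.

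*MSC:* 05C38; 05C45; 68Q17.

## 1. Introduction

Given two vertices $s$ and $t$ of a graph, the longest path problem asks for a simple $s$–$t$ path with as many vertices as possible. It is NP-hard in grid graphs, where Itai et al. [7] proved that even the Hamiltonian path problem is NP-complete.

Grid graphs of simple shape behave much better. Itai et al. [7] characterized the pairs of vertices of a rectangle that are joined by a Hamiltonian path, and Chen et al. [2] constructed these paths in parallel. Keshavarz-Kohjerdi et al. [11] found longest paths in rectangles in linear time. Keshavarz-Kohjerdi and Bagheri [8] then gave a constant-time parallel algorithm, in which each vertex computes its successor from its own coordinates and the few numbers that describe the instance. Hamiltonian paths or cycles have also been constructed in L-shaped and C-shaped grid graphs [9, 10], in rectangles with certain triangular holes [1], and in solid grid graphs [17].

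Hardness is known for other kinds of short description. Hamiltonicity is NEXP-complete for graphs given by circuits [15] and for planar graphs given by automata [12]. In both cases the description contains a program. Gottesman and Irani [5] proved NEXP-completeness of a tiling problem whose only input is the size of the square. There the tiling rules apply at every point of the square.

In this paper we ask whether the algorithm of [8] extends to all grid graphs bounded by a constant number of straight segments. Such an instance still consists of a constant number of integers, and away from the segments it is an intact mesh. We prove that the algorithm does not extend:

- Without communication, deterministic time $O(n^{1/2-\varepsilon})$ is impossible (Theorem 6.1). Constant time remains impossible when processors may read each other's memory (Corollary 6.1).
- The decision problem is NEXP-complete. Unless E = NE, it cannot even be solved in time polynomial in the number of vertices (Theorem 5.1).

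The same theorems cover convex polytopes in place of rectangles. The number of segments, and the dimension and number of vertices of the polytopes, are large constants that we do not estimate. We know of no earlier hardness result for longest or Hamiltonian paths in either class.

The obstacle is that boundedly many segments of fixed slopes can only carve out thin periodic rows of gadgets, and one such row behaves like a finite automaton. We use the intact mesh to connect distant parts of a row. Diagonal walls force a Hamiltonian path to fill a thick spiral with parallel strands, and these act as wires although no fault separates them. This rigidity appears in Sheffield's study of Aztec diamonds [16]. Writing a computation along a line with links of lengths $1$ and $W$ is the idea behind wide periodic specifications [14]. Our variable gadget follows the classical reductions to planar Hamiltonicity [4, 13].

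Section 2 gives the model and the results we quote. Section 3 turns a machine into a network of gadgets, and Section 4 embeds the network. Sections 5 and 6 prove the sequential and the parallel lower bounds. Section 7 concludes.

## 2. Preliminary results

A *grid graph* is a finite induced subgraph of the square lattice, and the mesh $M(n,n)$ is the grid graph on an $n\times n$ square of vertices. The length of a path is its number of vertices.

A *segment* is the set of all mesh vertices on a closed line segment whose ends are mesh vertices. A single vertex counts as a segment of any slope. An instance with $k$ *faulty segments* consists of $n$, the ends of at most $k$ segments, and vertices $s,t$ in the same component of what remains after the segments are deleted. Other components may exist.

A *convex mesh* of dimension $D$ is the graph on the integer points of a convex polytope in $[0,n]^D$, with points at distance one adjacent. The polytope is given as the convex hull of a list of integer points. All numbers are written in binary.

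In a *parallel algorithm*, every vertex has a processor that knows the instance and its own coordinates. All processors run the same deterministic program. Each outputs its successor on one common longest $s$–$t$ path, or *nil* if it has none. The algorithm is *communication-free* if, as in [8], the processors exchange no information. Time is the maximum over the processors.

A processor is a random access machine (RAM) with logarithmic cost. Allowing unit-cost arithmetic on $O(\log n)$-bit words changes running times by polylogarithmic factors, which do not affect our polynomial lower bounds.

The classes E and NE are deterministic and nondeterministic time $2^{O(\ell)}$, where $\ell$ is the input length. NEXP is nondeterministic time $2^{\ell^{O(1)}}$. Let $U$ be the set of triples consisting of a nondeterministic Turing machine, a word, and a binary time bound within which the machine accepts the word. This standard set is NE-complete under linear-time reductions and NEXP-complete under polynomial-time reductions.

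**Lemma 2.1** ([3, 6]). *There is a set $S$ of binary words with the following properties.*

1. *For no $\varepsilon>0$ does a RAM decide $S$ in time $O(2^{(1-\varepsilon)\ell})$.*
2. *Both $S$ and its complement are accepted by nondeterministic multitape Turing machines in time $2^\ell\ell^{O(1)}$.*

Indeed, the hierarchy theorem of Cook and Reckhow [3] gives a set with the first property that a RAM decides in time $O(2^\ell)$. As in [6], a Turing machine can guess the list of memory accesses of this RAM, sort it by address and time, and check it.

**Lemma 2.2** (Lichtenstein [13]). *There is a CNF formula with a plane variable–clause incidence graph, and with variables $a_1,b_1,a_2,b_2$ in this cyclic order on the outer face, such that an assignment to these four variables extends to a satisfying assignment if and only if $a_1=a_2$ and $b_1=b_2$.*

## 3. The network

Fix an integer $\kappa\ge2$ and a nondeterministic machine with several stacks. All constants in Sections 3 and 4 depend only on these choices.

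A transition of the machine has a source state and a target state. It reads the top symbols, with a blank for an empty stack, and it keeps, pops or pushes on each stack. The first transition *announces* a bit $\beta$. In the accepting state the machine idles.

For $W\ge2$, a *$W$-run* is a run that starts with $1^W$ on the first stack and the other stacks empty, accepts in fewer than $\kappa W$ steps, and never has more than $W$ symbols on a stack.

Put $N=\kappa W^2$. The *type* of an index $0\le i<N$ is the one of the five sets
$$\{0\},\quad [1,W),\quad [W,N-W),\quad [N-W,N-1),\quad \{N-1\}$$
that contains it. Pairs of indices $(i,i+1)$ are *short links*, and pairs $(i,i+W)$ are *long links*.

**Lemma 3.1.** *There are an even constant $q\ge2$ and CNF formulas $\Phi_W$ of the following form. Each index has its own variables and its own copy of a fixed formula determined by its type. Each link has $q/2$ clauses, each with one literal from either end. The list of literals supplied by an end depends only on its type and on the kind and direction of the link.*

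*Moreover, index $0$ has a variable $\xi$ such that $\Phi_W$ is satisfiable with $\xi=\beta$ if and only if some $W$-run announces $\beta$.*

**Proof.** Write $i=z_1W+z_2$ with $0\le z_2<W$. We record a run by labels $\sigma_i=(f_i,\tau_i,\gamma_i)$. The bit $f_i$ indicates that $z_2=0$, the transition at time $z_1$ is $\tau_i$, and $\gamma_i$ lists the stack symbols at depth $z_2$ at that time. We require the following, whenever the indices exist.

1. We have $f_0=1$, $f_i=0$ for $0<i<W$, and $f_{i+W}=f_i$.
2. For $i<W$, $\gamma_i=(1,\text{blank},\dots,\text{blank})$. The source of $\tau_0$ is the initial state, and that of $\tau_{N-1}$ is the accepting state.
3. If $f_i=1$, then $\tau_i$ reads $\gamma_i$. If $f_{i+1}=0$, then $\tau_{i+1}=\tau_i$. If $f_{i+1}=1$, then the source of $\tau_{i+1}$ is the target of $\tau_i$.
4. Each entry of $\gamma_{i+W}$ results from the operation of $\tau_i$ on that stack. For keep, it is the entry of $\gamma_i$. For push, it is the entry of $\gamma_{i-1}$, or the pushed symbol if $f_i=1$. For pop, it is the entry of $\gamma_{i+1}$, or blank if $f_{i+1}=1$. If $f_{i+1}=1$, a push requires the entry of $\gamma_i$ to be blank.

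By induction on $z_1$, the solutions are exactly the records of $W$-runs, padded with idle steps.

Give index $i$ its own binary copies of those of $\sigma_{i-1},\sigma_i,\sigma_{i+1},\sigma_{i+W}$ that exist. The conditions at $i$ become a CNF formula that depends only on the type. A short link equates the two copies of $(\sigma_i,\sigma_{i+1})$, and a long link equates the two copies of $\sigma_{i+W}$. Equality of two bits takes two clauses of two literals. By repeating clauses we give all links the same number. Finally, add clauses at index $0$ saying that $\xi$ is the bit announced by $\tau_0$. ∎

**Definition 3.1.** The *gadget* $\Gamma$ is the grid graph on $\{-2,\dots,2\}^2$ without the four points $(\pm1,0)$ and $(0,\pm2)$. It has ten *terminals*, in five pairs. The *main pair* is $(-2,0),(2,0)$. Each quadrant contains a pair $(\pm2,\pm2),(\pm1,\pm2)$, called a *port*. The north-west and south-east ports are *positive*, and the other two are *negative*.

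```
      |   |
  --o-o   o-o--
    | |   | |
    o-o-o-o-o
    |   |   |
  --o   o   o--
    |   |   |
    o-o-o-o-o
    | |   | |
  --o-o   o-o--
      |   |
```

*Figure 1. The gadget, with a wire leaving each terminal.*

**Definition 3.2.** Take disjoint gadgets and two further vertices $s,t$. Join the terminals, $s$ and $t$ in pairs by *wires*, which are disjoint paths, each with at least one inner vertex and with all inner vertices new. Following the wires, and passing through each gadget from a terminal to its partner, traces one route from $s$ to $t$, the *spine*, and some closed *loops*. The graph is a *network* if all main pairs lie on the spine.

The *formula* of a network has one variable for each gadget and one clause for each loop. The literals of the clause are the ports on the loop, with their signs.

**Lemma 3.2.** *Given a Hamiltonian $s$–$t$ path of a network, call a gadget true if the path uses its edge from $(-2,0)$ to $(-2,1)$. The assignments obtained in this way are exactly those that satisfy the formula of the network.*

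**Proof.** A Hamiltonian $s$–$t$ path contains all wires, so it uses exactly one gadget edge at each terminal. In one quadrant put
$$a=(\pm2,\pm1),\quad b=(\pm1,\pm1),\quad a'=(\pm2,\pm2),\quad b'=(\pm1,\pm2).$$
Of the edges $a'b',aa',bb'$, the path uses either just the first or just the other two. So $a$ and $b$ have equally many path edges within the square $abb'a'$. Hence the edges from $a$ to $(\pm2,0)$ and from $b$ to $(0,\pm1)$ are both used or both unused. Call the port *active* in the first case. An inactive port is traversed as $a',a,b,b'$.

The terminal $(-2,0)$ shows that exactly one western port is active, and $(2,0)$ shows the same for the eastern ports. Since $(0,0)$ has degree two, the vertex $(0,1)$ shows that exactly one northern port is active. So the active ports are the positive ones in a true gadget and the negative ones in a false gadget. If all ports of a loop were inactive, the path would contain a cycle. Thus every clause is satisfied.

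Conversely, take a satisfying assignment, and call a port active if its literal is true. Use all wires. In a true gadget use the path
$$(-2,0),(-2,1),(-1,1),(0,1),(0,0),(0,-1),(1,-1),(2,-1),(2,0),$$
and in a false gadget use its mirror image. Use $a'b'$ in the active ports and $a',a,b,b'$ in the others. This covers the network by an $s$–$t$ path and one cycle for each loop.

For each loop choose an active port on it. Its edge $ab$ is on the path and its edge $a'b'$ is on the cycle. Replacing these by $aa'$ and $bb'$ merges the cycle into the path. Different loops use different edges, so all cycles can be merged. ∎

**Lemma 3.3.** *There are constants $\mu\ge2$ and $B=\mu(q+2)$, and for each type a grid graph in $[0,B]^2$, called a cell, with the following properties.*

1. *The vertices of a cell on the boundary of the square, called leads, are $(\mu h,0)$ and $(\mu h,B)$ for $1\le h\le q$, and $(0,\mu h)$ and $(B,\mu h)$ for $1\le h\le q+1$, with these exceptions. Cell $i$ has no top leads if $i<W$, and no bottom leads if $i\ge N-W$. Cell $0$ has only one left lead, $s$. Cell $N-1$ has only one right lead, $t$.*
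2. *Join the right leads of each cell $i$ to the corresponding left leads of cell $i+1$, and its bottom leads to the corresponding top leads of cell $i+W$, by disjoint paths of any lengths. The result is a network $\mathcal N_W$. It has a Hamiltonian $s$–$t$ path giving the value $\beta$ to a fixed gadget $\Gamma_\xi$ of cell $0$ if and only if some $W$-run announces $\beta$.*

**Proof.** For each type, draw the incidence graph of its formula in a square, with the lead positions marked in proportion. For the $h$-th clause of each link, draw an edge from the relevant variable to the appropriate side, ending between positions $2h-1$ and $2h$. We modify this drawing in five steps. Throughout, the satisfying assignments of the whole formula project onto exactly those of $\Phi_W$.

*Step 1.* Remove the crossings by Lemma 2.2, joining successive copies of a variable along an edge by two clauses that express equality. Then replace every variable with $p\ge2$ occurrences by a small cycle of implications $y_1\to\dots\to y_p\to y_1$, with one old occurrence at each $y_j$. The drawing is now plane. Each variable has at most one occurrence, or three occurrences that include both signs.

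*Step 2.* Replace each variable by a small gadget, and let $\Gamma_\xi$ be the gadget of a copy of $\xi$. The signs of the ports alternate around $\Gamma$. So the edges can be attached, in their cyclic order, to distinct ports of the correct signs.

*Step 3.* Draw the spine as a simple curve from position $q+1$ on the left side to position $q+1$ on the right side. It passes once through every gadget, from one main terminal to the other. It avoids the clause vertices and crosses edges finitely often. Such a curve can be drawn one gadget at a time, since an unfinished curve does not disconnect the square.

Where the spine crosses an edge carrying a literal $l$ to a clause, introduce a variable $y$, replace $l$ by $y$ in that clause, and add the clause $l\vee\neg y$. Put the gadget of $y$ at the crossing, with its main pair on the spine. It has ports of both signs on each side of the spine, so the crossing disappears.

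*Step 4.* Every port is next to a main terminal in the cyclic order around its gadget. If a port is unused, detach the spine from that main terminal, join the main terminal by a short wire to the nearer terminal of the port, and attach the spine to the farther one. The new point of attachment is next to the other port on the same side, western or eastern. So this can be repeated without crossings.

Now replace each clause and its edges by the boundary of a thin neighbourhood of them, passing through the ports at the ends of the edges. This gives a loop. An edge ending on a side of the square becomes two wires, which we end at positions $2h-1$ and $2h$. When the cells are joined, they and the corresponding two wires of the other cell form the loop of the link clause. Lemmas 3.1 and 3.2 now give property 2.

*Step 5.* Redraw the wires with horizontal and vertical pieces and rational corners. They avoid the interiors of the gadgets' bounding squares, leave the terminals as in Figure 1, and meet the sides perpendicularly. Scale the five drawings by a common factor so that all coordinates become even integers. The wires are then induced, pairwise nonadjacent grid paths.

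Each gadget has been magnified by some factor $g\ge2$. Replace it by a true copy of $\Gamma$ with the same centre. Reconnect the terminals along
$$(2,0)\to(2g,0),\qquad (2,2)\to(2g,2)\to(2g,2g),\qquad (1,2)\to(1,2g)\to(g,2g)$$
and the mirror images of these routes. This creates no further adjacency. ∎

## 4. The embeddings

We first place $\mathcal N_W$ in a mesh. For symmetry, the vertices of the plane lattice now have coordinates in $\mathbb Z+\frac12$, and $y$ increases upwards.

**Definition 4.1.** The *level* of $(x,y)$ with respect to an integer *centre* $c$ is $|x-c|+|y|$. For an integer $r\ge1$, the *arch* $A^+(c,r)$ consists of the vertices with $y>0$ of level $r$, called *low*, and of level $r+1$, called *high*. Its mirror image in the $x$-axis is $A^-(c,r)$.

We regard an arch as a staircase path. Its ends are the high vertices next to the $x$-axis, at $x=c\pm(r+\frac12)$. High and low vertices alternate on it, except that two high vertices are consecutive at the apex. Within its half-plane, every lattice neighbour of a high vertex either is its neighbour on this path or has level $r+2$. In the upper half-plane the centre will always be $0$.

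Put
$$P=2qB+1,\qquad v=(P,\,2q-P),\qquad d=qW+2P,\qquad K=q(N-W),$$
$$X_i=\tfrac32+iP,\qquad r_j=2PN+2j,\qquad Z_i=r_{qi}.$$
Note that $P>3B$, that $P>2q$, and that the coordinates of $v$ are coprime. For $j=qi+h-1$ with $1\le h\le q$, let $x_j=X_i+\mu h$. Then $x_{j+1}\ge x_j+2$.

**Definition 4.2.** The grid graph $G_W$ is induced by the following vertices.

1. *Cells.* Cell $i$ has its lower left corner in column $X_i$ of the upper half-plane, at level $Z_i+2P$. Consecutive corners differ by $v$.
2. *Short wires.* For $i<N-1$ and $1\le h\le q+1$, take the path
$$(B,\mu h)\to(B+\mu h,\mu h)\to(B+\mu h,\ \mu h+2q-P)\to(P,\ \mu h+2q-P),$$
in coordinates relative to the corner of cell $i$. It ends at the $h$-th left lead of cell $i+1$.
3. *Strands.* For $0\le j<K$ put $J=j+qW$. The strand $S_j$ has three parts:
$$A^+(0,r_j)\cap\{x\ge x_j\},\qquad A^-(-d,r_j+d),\qquad A^+(0,r_j+2d)\cap\{x\le x_J\}.$$
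They meet across the $x$-axis at $x=r_j+\frac12$ and $x=-(r_j+2d+\frac12)$, so they form one path. Note that $r_j+2d=r_J+4P$.
4. *Vertical wires.* Let $i=\lfloor j/q\rfloor$. The first vertex of $S_j$ is a high vertex in column $x_j$. Join it straight up to the bottom lead of cell $i$ in that column. The last vertex of $S_j$ is a low vertex in column $x_J$. Join it straight down to the top lead of cell $i+W$ in that column.

Thus the strands form a spiral band that leaves the row of cells from below, goes once around the origin, and returns from above, $W$ cells further on.

**Lemma 4.1.** *The graph $G_W$ contains $\mathcal N_W$ as a spanning subgraph, and the two graphs have the same Hamiltonian $s$–$t$ paths.*

**Proof.** We first check that the pieces are disjoint and find the additional edges.

Cell $i$ and the short wires leaving it to the right have levels strictly between $Z_i+P$ and $Z_i+3P$. In the columns from $X_i-1$ to $X_{i+1}$, first parts of strands occur only for $j<q(i+1)$, so their levels are below $Z_i+2q$. Third parts occur there only for $J\ge qi$, so their levels are at least $Z_i+4P$. Hence no strand touches a cell or a short wire. No first part touches a third part either, because there are no first parts left of $X_0$ and no third parts right of $X_N$.

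The short wires between two cells lie on translates, by multiples of $(\mu,\mu)$, of one path that moves only right and down. So they are pairwise nonadjacent. They touch the cells only at their own leads. The vertical wires lie in pairwise nonadjacent columns, away from the columns of the short wires, and also touch the cells only at their own leads.

The inner vertices of the vertical wire at the start of $S_j$ have level at least $r_j+2$. First parts have level at most $r_j+1$ in columns $x_j$ and $x_j+1$, and at most $r_j-1$ in column $x_j-1$. So this wire touches the strands only at its end. Similarly, the inner vertices of the wire at the other end have level at most $r_J+4P-1$. Third parts have level at least $r_J+4P$ in columns $x_J-1$ and $x_J$, and at least $r_J+4P+2$ in column $x_J+1$.

Corresponding parts of different strands have different levels. Every edge across the $x$-axis is a strand edge or joins two low vertices. So $\mathcal N_W$ is a spanning subgraph, every additional edge joins two strand vertices, and an additional edge at a high vertex of $S_j$ leads to $S_{j+1}$.

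Let $H$ be a Hamiltonian $s$–$t$ path of $G_W$. We show, for $j=K-1,\dots,0$, that $H$ uses both network edges at every vertex of $S_j$. The strand $S_{j+1}$ is absent or has already been treated. So a high vertex of $S_j$ has only its two network edges available, and $H$ uses both. Every network edge at a low vertex of $S_j$ leads to a high vertex of $S_j$, or to a vertex of degree two on a vertical wire. So $H$ uses these edges too. Hence $H$ uses no additional edge. ∎

**Lemma 4.2.** *Let $n=8PN$. There is a constant $k$ such that $G_W$ is a component of $M(n,n)$ with at most $k$ faulty segments, each of slope $1$, $-1$ or $\alpha=(2q-P)/P$. The segments, $s$, $t$, the position of $\Gamma_\xi$ and the number of vertices of $G_W$ can be computed in time polynomial in $\log W$.*

**Proof.** For $0\le i<N$ let
$$T_i=\{(x,y):\ X_i\le x<X_{i+1},\ \ Z_i-2\le x+y\le Z_i+4P+2q+2\}.$$
Then $T_i=T_0+iv$, and $|T_0|$ is a constant. Let $\Lambda$ consist of

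- the upper vertices of levels $r_0-1$, $r_K$, $r_0+2d-1$ and $r_K+2d$, and
- the lower vertices of levels $r_0+d-1$ and $r_K+d$, with centre $-d$.

Let $F$ consist of the left neighbour of $s$ and all vertices of $\Lambda\cup\bigcup_i T_i$ outside $G_W$. Both $F$ and $G_W$ lie in the square $|x|,|y|<4PN$, which we take as the mesh.

The graph $G_W$ is connected. We show that any vertex $u'\notin G_W$ adjacent to a vertex $u\in G_W$ lies in $F$. If $u$ is in a cell, or is an inner vertex of a short or vertical wire, this follows from the level bounds in the previous proof.

Let $u\in S_j$. The parts match along the $x$-axis, so $u'$ is in the same half-plane as $u$. It lies on the arch of the same part for some index $j'\in\{j-1,j,j+1\}$. If $j'=-1$ or $j'=K$, then $u'\in\Lambda$. Otherwise $u'$ was cut off from that arch, and there are two cases.

*Case 1: the first part.* Then $j'\ge j$, the column of $u'$ is in $[x_j-1,x_{j'})$, and its level is in $[r_j,r_j+2]$.

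*Case 2: the third part.* Then $j'\le j$, the column of $u'$ is in $(x_{j'+qW},x_J+1]$, and its level is within $1$ of $r_J+4P$.

In both cases $u'$ lies in the set $T_i$ that contains its column. So $G_W$ is a component of the mesh without $F$.

It remains to count segments. The set $(T_i\setminus G_W)-iv$ depends only on the existence and types of the indices $i-1,i,i+1$. It is therefore constant on each of at most fifteen intervals of indices. Each interval contributes at most $|T_0|$ arithmetic progressions with difference $v$. Since the coordinates of $v$ are coprime, each progression is a segment.

The set $\Lambda$ consists of twelve diagonal segments. Each meets the strands in at most two intervals. Each contains boundedly many other vertices of $G_W$, because a level meets boundedly many $T_i$. So $\Lambda\setminus G_W$ is a union of boundedly many diagonal segments.

All ends of segments are found from the formulas above by inspecting boundedly many $T_i$. For fixed $h$, the size of $S_{qi+h-1}$ is affine in $i$, and the other pieces have sizes determined by types. So the number of vertices is found by summing boundedly many arithmetic progressions. ∎

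In higher dimension, convexity alone can hold the network.

**Lemma 4.3.** *There are constants $D$ and $k'$ such that $\mathcal N_W$, with suitable wire lengths, is a convex mesh given by at most $k'$ points of $[0,\kappa W]^D$. These points, $s$, $t$, the position of $\Gamma_\xi$ and the number of vertices can be computed in time polynomial in $\log W$.*

**Proof.** Index cell $z_1W+z_2$ by $z=(z_1,z_2)$. Each type is then a rectangle of indices. Call the gadget vertices, $s$ and $t$ *nodes*, and give each the index of its cell. On each wire from cell $(z_1,W-1)$ to cell $(z_1+1,0)$, insert further nodes with indices $(z_1,W-1),\dots,(z_1,0)$.

The nodes fall into boundedly many *classes*, each having one node for every index in a rectangle. The pieces of wire between nodes fall into boundedly many *families*. A family joins node $z$ of a class $\omega$ to node $z+e$ of a class $\omega'$, for all $z$ in a rectangle, where $e\in\{(0,0),(1,0),(0,1)\}$.

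Give the classes distinct labels $\lambda(\omega)$ in a hypercube, adjacent exactly when the classes are joined by gadget edges. To do so, place the gadgets of the five cells, and one vertex for each remaining class, far apart in a plane grid, and write both coordinates in unary. Place node $z$ of class $\omega$ at $(z,z,z,\lambda(\omega))$. The nodes then induce exactly the gadget edges.

For each family take a shortest lattice path $b_0(z),\dots,b_m(z)$ between its two nodes, using translates of one path for all $z$. Add $m+1$ coordinates private to the family, which are zero at all points outside it. Route the piece as follows. Set the first private coordinate to $1$. For $j=1,\dots,m$, set private coordinate $j+1$ to $1$ and then step from $b_{j-1}(z)$ to $b_j(z)$. Finally reset the private coordinates to $0$, in the order in which they were set.

The private coordinates run through an induced cycle of their hypercube, so each piece has no chord among its inner points. An inner point is adjacent to a node only at an end of its piece. Inner points of different families differ in at least two coordinates.

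Within a family, consider inner points over $b_j(z)$ and $b_{j'}(z')$, where $z\ne z'$. These two base points have $L_1$ distance at least $3-|j-j'|$. If the private coordinates agree, then $|j-j'|\le1$. If they differ in one place, then $|j-j'|\le2$. So the total distance is always at least $2$. Hence the set $V$ of all our points induces exactly the network.

All coordinates after the first six are $0$ or $1$ on $V$. An integer point of the convex hull of $V$ therefore lies in the hull of those points of $V$ that agree with it in these coordinates. In the first six coordinates, these points form a set
$$\{(z,z,z)+\delta+\theta u:\ z\in Q,\ \theta\in\{0,1\}\},$$
where $Q$ is a rectangle of indices, $\delta$ is an integer vector, and $u$ is zero or a unit coordinate vector. At an integer point of its hull, $z$ is integral, since $u$ affects at most one of the three copies of $z$. Then $\theta u$ is integral too, and the point belongs to $V$.

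So $V$ is the set of all integer points of its hull. The hull is generated by the points at the corners of boundedly many rectangles, and $|V|$ is a sum of the sizes of boundedly many rectangles. ∎

## 5. The sequential lower bound

We now choose the machine. Let $\mathcal T$ be a nondeterministic multitape Turing machine whose input is a binary word and a bit $\beta$. For a word $w$ of length $\ell$ it behaves as follows.

- It accepts $(0w,\beta)$ if and only if $w\in U$, in time $2^{O(\ell)}$.
- It accepts $(1w,\beta)$ if and only if $\beta$ is the truth value of $w\in S$, in time $2^\ell\ell^{O(1)}$.

Let $T(p)\ge2^{|p|}$ be an easily computed bound of this form on its running time for the word $p$.

The stack machine first announces an arbitrary bit $\beta$. It pops $1^W$ while incrementing a binary counter, which takes $O(W)$ steps in all. If the binary expansion of $W$ has the form $1p10\cdots0$, it simulates $\mathcal T$ on $(p,\beta)$, with two stacks for each tape. Otherwise it rejects.

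Let $W(p)$ be the least integer of this form that is at least $\kappa T(p)$. It is computable in time polynomial in $|p|$, and $W(p)=O(T(p))$. If the constant $\kappa$ is large enough, the simulation for $W=W(p)$ stays within the time and height allowed in a $W$-run. Lemmas 3.3, 4.1 and 4.3 therefore give the following.

**Lemma 5.1.** *Let $W=W(p)$. The graph $G_W$ has a Hamiltonian $s$–$t$ path giving $\Gamma_\xi$ the value $\beta$ if and only if $\mathcal T$ accepts $(p,\beta)$. The same holds for the convex mesh of Lemma 4.3.*

From now on $k,\alpha,D,k'$ are the constants belonging to this machine. Let $\mathcal F$ be the class of meshes $M(n,n)$ with at most $k$ faulty segments, of slopes $1$, $-1$ and $\alpha$. Let $\mathcal C$ be the class of convex meshes in $[0,n]^D$ given by at most $k'$ points.

**Theorem 5.1.** *The following hold for each of the classes $\mathcal F$ and $\mathcal C$.*

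1. *With binary input, it is NEXP-complete to decide whether there is an $s$–$t$ path of at least a given length.*
2. *The length of a longest $s$–$t$ path can be computed in time polynomial in $n$ if and only if* E = NE.

**Proof.** An instance has $\Theta(\log n)$ bits, and a path can be guessed and checked in time $n^{O(1)}$. So the decision problem is in NE. If E = NE, it is solvable in time $n^{O(1)}$, and trying all lengths gives the optimum.

Given a word $w$, put $W=W(0w)$ and compute the instance of Lemma 4.2 or Lemma 4.3. Ask for a path whose length is the number of vertices in the component of $s$. By Lemma 5.1, such a path exists if and only if $w\in U$. This is a polynomial-time reduction, which proves the first statement.

In this reduction $n=2^{O(|w|)}$. So an algorithm with running time $n^{O(1)}$ puts $U$ in E, and then E = NE. ∎

## 6. The parallel lower bound

By Theorem 5.1, polynomially many processors cannot find longest paths in these classes in polynomial time unless E = NE. In the model of [8] we obtain a bound with no assumption. It holds even when the length of a longest path is known in advance.

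**Theorem 6.1.** *Let $\varepsilon>0$. No deterministic communication-free algorithm finds longest $s$–$t$ paths in $\mathcal F$ in time $O(n^{1/2-\varepsilon})$, or in $\mathcal C$ in time $O(n^{1-\varepsilon})$. This remains true under the promise that the component of $s$ has a Hamiltonian $s$–$t$ path.*

**Proof.** Suppose there is such an algorithm. We may assume $\varepsilon<1/2$. We use the algorithm to decide $S$.

Given $w$ of length $\ell$, put $W=W(1w)=2^\ell\ell^{O(1)}$ and compute the instance in time $\ell^{O(1)}$. The machine $\mathcal T$ accepts $(1w,\beta)$ for exactly one $\beta$, the truth value of $w\in S$. By Lemma 5.1 the promise holds, so every longest $s$–$t$ path is Hamiltonian in its component. By the same lemma, every such path uses the edge of $\Gamma_\xi$ from $(-2,0)$ to $(-2,1)$ if and only if $w\in S$.

Run the program of the two processors at the ends of this edge, and accept if one of them names the other as its successor. We have $n=O(W^2)$ in $\mathcal F$ and $n=O(W)$ in $\mathcal C$. In both cases the time is
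$$O(W^{1-\varepsilon})+\ell^{O(1)}=O\big(2^{(1-\varepsilon/2)\ell}\big).$$
This contradicts Lemma 2.1. ∎

**Corollary 6.1.** *Consider deterministic synchronous processors with unit-cost arithmetic on $O(\log n)$-bit words that find longest $s$–$t$ paths in $\mathcal F$.*

1. *If in each step a processor may exchange a word with its mesh neighbours, the time is not $O(n^{1/6-\varepsilon})$ for any $\varepsilon>0$.*
2. *If in each step a processor may read a word of any other processor, but writes only to its own memory, the time is not $o(\log n)$.*

**Proof.** The proof of Theorem 6.1 only needs the outputs of two processors. Let the algorithm take $\tau$ steps.

In the first model an output depends on $O(\tau^2)$ processors. So a RAM finds it in time $\tau^3(\log n)^{O(1)}$.

In the second model the state of a processor is determined by its own previous state and that of one other processor. So recursion finds an output in time $2^\tau(\tau\log n)^{O(1)}$.

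Either of the stated running times would give the two outputs in time $O(n^{1/2-\varepsilon'})$ for some $\varepsilon'>0$, which is impossible. ∎

## 7. Conclusion and future work

The constant-time algorithm for longest paths in meshes does not extend to all shapes with boundedly many straight sides. A fixed number of faulty segments already forces communication-free processors to spend a power of $n$ in time, and it makes the decision problem NEXP-complete. The same happens for convex meshes of a large fixed dimension.

It would be interesting to find the least number of segments and the least dimension for which this occurs, and to decide whether the slope $\alpha$ can be avoided. Our plane graphs have many small holes along the row of cells, so the proof gives no bound for solid grid graphs with boundedly many sides.
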